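# Multi-Head Transformers Specialize from Random Initialization: Training Dynamics and the Optimal Trade-off between Heads and Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Two softmax attention heads are known to learn a compositional in-context learning (ICL) task with two components, provided that each head is initialized on the latent subspace of one component. We prove convergence from a random initialization, for any fixed numbers $K$ of components and $H$ of heads. Let each component have $M$ patterns, with $M$ large. If the context length lies between $M^r$ and $M^{r+1}$, up to logarithmic factors, then stochastic gradient descent (SGD) assigns at most $r$ components to each head, by a greedy rule applied to the initial value weights. It reaches risk $\epsilon$ whenever $rH\ge K$, and no parameters of the model have small risk when $rH<K$. Batch size one, a single training task, and $\widetilde O(M^2+M/\epsilon)$ prompts suffice. For two heads and two components, this improves the previous sample bound by a factor $\max\{M,\epsilon^{-2}\}$, up to logarithms.

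## 1 Introduction

A Transformer performs in-context learning when it reads a task from the examples in its prompt and applies that task to a query (Garg et al., 2022). When the task has several independent parts, a multi-head layer can give each part to a different head. Heads are interchangeable, so training has to decide which head takes which part.

The closest convergence theorems build information about the parts into the initialization. Chen et al. (2024) prove task allocation for population gradient flow on multi-task regression, starting from weights aligned with the task basis. Anonymous (2026), whose model we adopt, gives a finite-sample analysis for two components and two heads. There, each attention matrix starts near a multiple of the projector onto the subspace of one component, and training amplifies this preference.

A random initialization provides no such coordination. With two heads and two components, both components initially prefer the same head with probability $1/2$, and on short prompts one head cannot serve both. This leaves the following question: *can SGD resolve these conflicts by itself, using no more heads than the task requires?*

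### 1.1 Our Contributions

We answer this question positively. We keep the data model, parameterization, loss and update rule of Anonymous (2026), extended to general $K$ and $H$. We change the initialization and the step sizes. Table 1 compares the guarantees, and Remark 4 states the restrictions of ours.

- **Convergence from random initialization.** Joint SGD on the attention and value weights reaches small risk without any knowledge of the patterns or their subspaces (Theorem 1). We identify the learned assignment of components to heads exactly (Proposition 1).
- **An optimal trade-off between heads and context length.** Training succeeds with context length $\widetilde O(M^{\lceil K/H\rceil})$. A matching lower bound holds for all parameters of the model (Theorem 2).
- **Fewer prompts and tasks.** Neither large batches nor a coverage condition on the training tasks is needed.

**Table 1:** Guarantees for risk $O(\gamma^2\epsilon)$ in the compositional model, where $\gamma$ is the pattern norm.

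| | Anonymous (2026), Theorem 1 | Theorem 1 here |
|---|---|---|
| Initialization | uses the latent subspaces | random |
| Components, heads | $K=H=2$ | any fixed $K,H$ |
| Context length | $\widetilde O(M)$ | $\widetilde O(M^{\lceil K/H\rceil})$, optimal |
| Batch size | $\widetilde O(\max\{M,\epsilon^{-2}\})$ | $1$ |
| Training prompts | $\widetilde O(\max\{M,\epsilon^{-2}\}(M^2+M/\epsilon))$ | $\widetilde O(M^2+M/\epsilon)$ |
| Training tasks for the full family | $M$ | $1$ |

### 1.2 Other Related Works

**Dynamics of head specialization.** Sagitova et al. (2026) derive the onset of specialization from random initialization in a high-dimensional single-location model, and describe the later stages heuristically and numerically. They also note that poorly specialized heads add variance to the output. Catteau et al. (2026) study specialization as a phase transition in the sample size. Yüksel et al. (2026) analyze stages of population gradient flow for position-based attention with features of distinct strengths. Our components are statistically identical, and we follow finite-sample SGD to the target accuracy.

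**Head count and learning rates.** Yu et al. (2025) and Hsu & Xu (2026) prove representational limits of attention with too few heads on other tasks. Vashisht & Ramaswamy (2026) show that attention becomes sharper when query–key weights learn faster than value weights. We use this ordering of the rates to obtain specialization.

**Origins of the proof ideas.** The stopped induction and the inverse-odds potential follow Anonymous (2026). A long warm-up followed by abrupt emergence appears in Chen et al. (2024). Huang et al. (2024) use the fact that matching scores move much faster than other scores, for one head under population gradients. Greedy selection from the initial weights governs SGD in multi-spiked tensor PCA (Ben Arous et al., 2024) and in shallow networks (Ren et al., 2025). We add a mechanism by which the context length sets the capacity of a head, and a total-variation bound on the non-matching scores that removes the need to synchronize query classes.

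## 2 Problem Formulation

A prompt $P$ consists of examples $(x_1,y_1),\dots,(x_L,y_L)$ and a query $x_0$, whose output $y_0$ is withheld.

**Multi-head attention model.** With parameters $\Psi=\{W_h,V_h\}_{h\in[H]}$, the prediction is

$$F(\Psi;P)=\sum_{h=1}^H V_h\sum_{\ell=1}^L\sigma^h_\ell\,y_\ell,\qquad \sigma^h_\ell=\frac{\exp(x_\ell^\top W_hx_0)}{\sum_{m=1}^L\exp(x_m^\top W_hx_0)}. \tag{1}$$

**Training.** The loss on a prompt is $\mathcal E(\Psi;P)=\frac12\|F(\Psi;P)-y_0\|_2^2$. At each step $t=0,\dots,T-1$ we draw $B$ fresh prompts of length $L$. Their average loss is $\mathcal L_t(\Psi)$.

**ICL generalization.** The risk $\mathcal R_{\tau,L'}(\Psi)$ is the expected loss on a fresh prompt of length $L'$ from task $\tau$. Neither $\tau$ nor $L'$ has to occur in training.

## 3 Theoretical Results

### 3.1 Main Results and Insights

**(I1) Pairs of components and heads race.** Every head begins to learn every component, at a speed proportional to the corresponding value weight. The value weights barely move while attention is diffuse. Pairs with larger initial weights therefore develop sharp attention first.

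**(I2) A full head drives away other components.** A head that matches the query in $r$ components attends to about $L/M^r$ examples. If this number is much smaller than $M$, its output for any further component is noisy. The value gradient then removes that component from the head before the head has learned it. The component continues its race on the other heads.

**(I3) Training attains the capacity of the model.** When $L\ll M^{r+1}$, a typical prompt has no example that matches the query in $r+1$ components. No head can then serve more than $r$ components, which is the same limit that (I2) enforces.

### 3.2 Data Model and Parameterization

**Data representation and tasks.** Component $k\in[K]$ has input patterns $\mu^k_1,\dots,\mu^k_M$ and perturbation patterns $z^k_1,\dots,z^k_{M_z}$ in $\mathbb R^{d_x}$. All these vectors, over all $k$, are pairwise orthogonal and have norm $\gamma$. Let $U$ be the matrix with these vectors as columns. Component $k$ also has orthogonal output patterns $\nu^k_1,\dots,\nu^k_M$ of norm $\gamma$.

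A task $\tau=(\tau_1,\dots,\tau_K)$ is a tuple of permutations of $[M]$. For $\ell=0,\dots,L$,

$$x_\ell=\sum_{k=1}^K\Big(\mu^k_{a^k_\ell}+\kappa^k_\ell z^k_{b^k_\ell}\Big),\qquad y_\ell=\Big(\nu^k_{\tau_k(a^k_\ell)}\Big)_{k\in[K]}. \tag{2}$$

The variables $a^k_\ell$, $b^k_\ell$, $\kappa^k_\ell$ are independent and uniform on $[M]$, $[M_z]$, $[-c,c]$, respectively. We assume $M\ge2$ and $M_z\ge\max\{1,c^2M\}$. We write $q_k=a^k_0$ for the query classes. The training tasks are arbitrary and may all be equal.

**Training setting.** The matrices $W_h$ are unconstrained. The value matrices are $V_h=\operatorname{diag}(v_{1h}I,\dots,v_{Kh}I)$, with

$$v_{k\cdot}\in\mathcal V:=\Big\{v\in\mathbb R^H_{\ge0}:\sum_h v_h\le1\Big\}.$$

For $K=H=2$ this is the setting of Anonymous (2026). All parameters are updated simultaneously:

$$W_h\leftarrow W_h-\eta_{\rm att}\nabla_{W_h}\mathcal L_t,\qquad v_{k\cdot}\leftarrow\Pi_{\mathcal V}\big(v_{k\cdot}-\eta_{\rm v}\nabla_{v_{k\cdot}}\mathcal L_t\big), \tag{3}$$

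where $\Pi_{\mathcal V}$ is the Euclidean projection. The normalized step sizes are $\eta=\eta_{\rm att}\gamma^6$ and $\lambda=\eta_{\rm v}\gamma^2$.

**Initialization.** We draw, independently,

$$(W_h(0))_{ij}\sim\mathcal N(0,\sigma_0^2),\qquad w_{kh}:=v_{kh}(0)\sim\mathrm{Unif}[0,1/H]. \tag{4}$$

The choice $\sigma_0=0$ is allowed.

**Definition 1 (Greedy assignment with capacity $r$).** Go through the pairs $(k,h)$ in decreasing order of $w_{kh}$. *Accept* $(k,h)$ if $k$ has no head yet and $h$ has fewer than $r$ components. Otherwise *reject* it.

If $rH\ge K$, every component $k$ receives a head $\phi(k)$. Indeed, a component can be left over only if the other $K-1$ components fill all $rH$ places.

### 3.3 Formal Theoretical Results

**Theorem 1 (Convergence and generalization from random initialization).** *Fix $K,H\ge1$, $c\ge0$ and $\delta\in(0,1)$. There is a constant $C_0=C_0(K,H,c,\delta)$ with the following property. Let $r$ be an integer with $K/H\le r\le K$, let $\epsilon\in(0,1)$, and let $B\ge1$. Put $\Lambda=\log(MM_zBT)$. Put $n=L/M^r$ if $r<K$, and $n=C_0\Lambda$ if $r=K$. Suppose that*

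$$L\ge C_0M^r\Lambda,\qquad \eta\le\frac1{C_0\Lambda},\qquad \frac{C_0n}{M^2}\le\frac\lambda\eta\le\frac1{C_0M},\qquad \sigma_0\gamma^2\le\frac1{C_0\sqrt\Lambda},\qquad T\ge\frac{C_0}\eta\Big(M^2+\frac M\epsilon\Big). \tag{5}$$

*Then, with probability at least $1-\delta$ over the initialization and the training prompts:*

*(i) **Training convergence.** $\mathcal L_t(\Psi(t))\le C_0\gamma^2M/(\eta t)$ whenever $C_0M^2/\eta\le t<T$.*

*(ii) **Compositional generalization.** $\mathcal R_{\tau,L'}(\Psi(T))\le\gamma^2\epsilon$ for all $(M!)^K$ tasks $\tau$ and all lengths $L'\ge C_0M^r\Lambda$.*

**Remark 1 (Sample complexity).** Take $B=1$, $\eta=1/(C_0\Lambda)$ and $\lambda=\eta/(C_0M)$. These choices do not depend on $r$ or $L$. The number of prompts is $O\big((M^2+M/\epsilon)\log(MM_z/\epsilon)\big)$. For $r<K$, the admissible training lengths are

$$C_0M^r\Lambda\le L\le M^{r+1}/C_0^2. \tag{6}$$

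**Proposition 1 (Greedy head specialization).** *Let $\phi$ be the greedy assignment with capacity $r$. On the event of Theorem 1:*

*(i) **Attention specialization.** With probability at least $1-e^{-2\Lambda}$ over a fresh prompt of length $L'\ge C_0M^r\Lambda$, the final model satisfies $\sum_{\ell:a^k_\ell=q_k}\sigma^{\phi(k)}_\ell\ge1-\sqrt\epsilon$ for every $k$.*

*(ii) **Attention-matrix specialization.** For all $k$ and $a$, $(\mu^k_a)^\top W_{\phi(k)}(T)\mu^k_a\ge\log\frac{M-1}{\sqrt\epsilon}$. All other entries of the matrices $U^\top W_h(T)U$ have absolute value at most $\log(8K^2H^3/\delta)$.*

*(iii) **Value specialization.** $v_{kh}(t)=\mathbf 1\{h=\phi(k)\}$ whenever $C_0M^2/\eta\le t\le T$.*

**Remark 2 (When the heads are complementary).** Let $K=H=2$. In the range (6) with $r=1$, the two heads take different components with probability at least $1-\delta$. For $L\ge C_0M^2\Lambda$, the case $r=2$ applies and each component takes the head with its larger initial weight. The risk still becomes small, but with probability at least $1/2-\delta$ one head serves both components and the other is unused. An upper limit on $L$ near $M^2$ is therefore necessary for complementary specialization under these dynamics.

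**Theorem 2 (Lower bound).** *Let $m\ge0$ be an integer with $mH<K$ and $M^{m+1}\ge2^{K+1}$. For all attention matrices, all values $v_{k\cdot}\in\mathcal V$, every task $\tau$ and every $L\ge1$,*

$$\mathcal R_{\tau,L}(\Psi)\ge\frac{\gamma^2(K-mH)^2}{2K}\exp\Big(-\frac{2^{K+1}L}{M^{m+1}}\Big).$$

**Remark 3 (Optimality).** Taking $m=r$ shows that in the range (6), fewer than $\lceil K/r\rceil$ heads leave a risk of order $\gamma^2$. Theorem 1 succeeds with exactly $\lceil K/r\rceil$ heads. Taking $m=\lceil K/H\rceil-1$ shows that risk $\gamma^2\epsilon$ requires

$$L\ge2^{-K-1}M^{\lceil K/H\rceil}\log\frac1{2K\epsilon}.$$

Theorem 1 matches this up to a constant factor when $\epsilon\le1/M$ and $M_z$ is polynomial in $M$. The lower bound relies on the value normalization $\mathcal V$.

**Remark 4 (Scope).** Theorem 1 does not formally contain the theorem of Anonymous (2026).

- Condition (5) forces $M\ge C_0^3\Lambda$. This excludes small $M$ and accuracies that are exponentially small in $M$.
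- The constant $C_0$ depends on $\delta$ through the gaps between the initial values, and this dependence is worse than logarithmic.
- Our normalized value step is smaller than the attention step, whereas theirs is larger.
- We do not analyze training lengths in the logarithmic windows between consecutive ranges (6). Such prompts can be truncated during training, since part (ii) covers all longer test prompts.

## 4 Conclusion

In compositional ICL, head specialization does not have to be planted in the initialization. Random value weights order the pairs of components and heads, and the noise of a finite context stops a head from taking more components than it can serve. SGD thus succeeds with the smallest possible number of heads. Our results are theoretical, and we report no experiments. Random initialization with fast value updates, unrestricted value matrices, and shifted pattern families remain to be treated.

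## A Appendix

### A.1 Proof summary

We stop the process when it leaves a set of *regular* states. In a regular state, each head attends essentially according to its accepted components (Lemma 4). Phase I shows that every accepted pair develops sharp attention by a deadline (Lemma 7), and that the value weight of every rejected pair has a limited sum over time (Lemma 8). A total-variation estimate (Lemma 9) then shows that the process never stops early (Lemma 10). In Phase II the values are fixed, and the attention error is halved repeatedly.

### A.2 Setup and notation

**Constants.** Put

$$\Delta=\frac{\delta}{4K^2H^3},\qquad\Theta=\log\frac2\Delta,\qquad\omega=C_0^{-1/2},\qquad T_\star=\frac{M^2}\eta.$$

The letter $C$ denotes positive constants that depend only on $(K,H,c,\delta)$ and may change from line to line. We choose $\zeta>0$ small in terms of these constants, and then $C_0$ large in terms of $\zeta$. We write $o(1)$ for a quantity that tends to zero as $C_0\to\infty$ with $\zeta$ fixed, uniformly over all parameters satisfying (5). The notation $x=(1\pm\alpha)y$ means $|x-y|\le\alpha y$.

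Condition (5) gives $C_0\Lambda\le n\le M/C_0^2$. Hence $\Lambda\to\infty$ as $C_0\to\infty$, we have $2/M\le\omega\le\zeta$, and

$$\Lambda/M=o(1),\qquad\eta\Lambda=o(1),\qquad\lambda T_\star/M=o(1),\qquad\Lambda/\lambda\le n/\lambda=o(T_\star). \tag{7}$$

**Coordinates.** Write $x_\ell=U\xi_\ell$ and $A_h=U^\top W_hU$, so that the attention scores are $\xi_\ell^\top A_h\xi_0$. The coordinate of $\mu^k_a$ is denoted by $(k,a)$. We have $\|\xi_\ell\|_1\le K(1+c)$. Since $M_z\ge c^2M$, every coordinate satisfies $\mathbb E|\xi_{\ell,i}|\le C/M$.

The entries $\theta_{kh}(a)=(A_h)_{(k,a),(k,a)}$ are the *matching scores*. All other entries are *leakage entries*.

Let $O_h=\phi^{-1}(h)$, so that $|O_h|\le r$. For the accepted pair $(k,\phi(k))$ we drop the head index and write $\theta_k(a)$, $v_k$ and $w_k$. Define

$$\bar p_k(a)=\frac{e^{\theta_k(a)}}{e^{\theta_k(a)}+M-1},\qquad s_k(a)=\bar p_k(a)\big(1-\bar p_k(a)\big)\big(1-v_k\bar p_k(a)\big).$$

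Let $u$ be the largest value $v_{kh}$ of a rejected pair, or $0$ if there is none. All these quantities depend on $t$.

Within a prompt we abbreviate $\bar p_k=\bar p_k(q_k)$. We let $\bar\pi_k$ be the distribution on $[M]$ with mass $\bar p_k$ at $q_k$ and equal masses elsewhere.

**Regular states.** A state is *regular* if:

- (R1) every leakage entry has absolute value at most $\zeta$;
- (R2) $|\theta_{kh}(a)|\le\Theta$ for all rejected pairs and all $a$;
- (R3) $\theta_k(a)\ge-1$ for all $k$ and $a$.

Condition (R3) implies $\bar p_k(a)\ge1/(3M)$. Let $\bar T$ be the minimum of $T$ and the first time at which the state is not regular.

### A.3 Exact gradients and value dynamics

For one prompt, let $\pi^{kh}_a=\sum_{\ell:a^k_\ell=a}\sigma^h_\ell$ and $p^{kh}=\pi^{kh}_{q_k}$. Define the residuals

$$R^k=\mathbf e_{q_k}-\sum_hv_{kh}\pi^{kh}\in\mathbb R^M,\qquad\rho_k=R^k_{q_k}.$$

Because $v_{k\cdot}\in\mathcal V$,

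$$0\le\rho_k\le1,\qquad R^k_a\le0\ \ (a\ne q_k),\qquad\sum_{a\ne q_k}|R^k_a|\le\rho_k. \tag{8}$$

Write $\widehat{\mathbb E}_t$ for the average over batch $t$. Write $\mathbb E_t$ for the expectation given the initialization and the earlier batches.

**Lemma 1 (Updates).** *For every task, $\mathcal E=\frac{\gamma^2}2\sum_k\|R^k\|_2^2$. Put*

$$g_{kh}=(R^k)^\top\pi^{kh},\qquad G^{kh}=v_{kh}\sum_\ell\sigma^h_\ell\big(R^k_{a^k_\ell}-g_{kh}\big)\xi_\ell\xi_0^\top.$$

*Then (3) becomes $A_h\leftarrow A_h+\eta\sum_k\widehat{\mathbb E}_tG^{kh}$ and $v_{k\cdot}\leftarrow\Pi_{\mathcal V}(v_{k\cdot}+\lambda\widehat{\mathbb E}_tg_{k\cdot})$. Moreover, if $v\in\mathcal V$ and $v'=\Pi_{\mathcal V}(v+d)$, then*

$$\min\Big\{1,\ v_h+\min\{d_h,d_h/2\}-\sum_{h'\ne h}(d_{h'})_+\Big\}\le v'_h\le(v_h+d_h)_+. \tag{9}$$

*Proof.* Block $k$ of $y_0-F$ is $\sum_aR^k_a\nu^k_{\tau_k(a)}$, and orthogonality gives the formula for the loss. The derivative of the loss in $v_{kh}$ is $-\gamma^2g_{kh}$. Its derivative in the score of token $\ell$ in head $h$ is $-\gamma^2\sum_kv_{kh}\sigma^h_\ell(R^k_{a^k_\ell}-g_{kh})$. The updates follow from $U^\top U=\gamma^2I$.

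The projection has the form $v'_h=(v_h+d_h-\beta)_+$, where $\beta\ge0$, and $\sum_hv'_h=1$ if $\beta>0$. This gives the upper bound in (9), and the lower bound when $\beta=0$. If $\beta>0$, let $J$ be the support of $v'$. Then $|J|\beta=\sum_{j\in J}(v_j+d_j)-1\le\sum_{j\in J}d_j$. If $J=\{h\}$, then $v'_h=1$. Otherwise $h\notin J$ or $|J|\ge2$, and in both cases $\beta\le(d_h)_+/2+\sum_{h'\ne h}(d_{h'})_+$. ∎

In particular, neither the training trajectory nor the risk depends on the tasks.

### A.4 One probability event

For $J\subseteq[K]$ and $b\in[M]^J$, the *cell* $\mathcal C(J,b)$ is the set of context tokens $\ell$ with $a^k_\ell=b_k$ for all $k\in J$. A prompt of length $L'$ is *good* if, for all $|J|\le r$, all $b$, all $j\notin J$ and all $a$,

$$|\mathcal C(J,b)|=(1\pm\zeta)\frac{L'}{M^{|J|}},\qquad\big|\{\ell\in\mathcal C(J,b):a^j_\ell=a\}\big|\le\omega\frac{L'}{M^{|J|}}. \tag{10}$$

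**Lemma 2 (Good prompts).** *A prompt of length $L'\ge C_0M^r\Lambda$ is good with probability at least $1-e^{-2\Lambda}$.*

*Proof.* By the Chernoff bound, each condition of the first kind fails with probability at most $2e^{-\zeta^2C_0\Lambda/3}$. For $|J|<r$, the second kind follows from the first, since $2/M\le\omega$. For $|J|=r$, the count is binomial with mean $L'/M^{r+1}$. It exceeds $y=\omega L'/M^r$ with probability at most $(e/(\omega M))^y\le e^{-\sqrt{C_0}\Lambda}$. Take a union bound over the at most $(M+1)^K\le e^{2K\Lambda}$ cells. ∎

**Lemma 3 (Adapted sums).** *Let $X_t\in[0,b]$ be determined by the initialization and batches $0,\dots,t$. With probability at least $1-2T^2e^{-6\Lambda}$, every interval $I\subseteq\{0,\dots,T-1\}$ satisfies*

$$\Big|\sum_{t\in I}(X_t-\mathbb E_tX_t)\Big|\le\zeta\sum_{t\in I}\mathbb E_tX_t+\frac{6b\Lambda}\zeta.$$

*Proof.* Use $e^x\le1+x+x^2$ on $[-1,1]$ and $X_t^2\le bX_t$ to obtain $\mathbb E_te^{\pm\zeta X_t/b}\le\exp((\pm\zeta+\zeta^2)\mathbb E_tX_t/b)$. Hence $\exp\big(\frac\zeta b\sum_{t\in I}[\pm(X_t-\mathbb E_tX_t)-\zeta\mathbb E_tX_t]\big)$ has mean at most one. Apply Markov's inequality and a union bound over signs and intervals. ∎

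We apply Lemma 3 to $X_t=\mathbf 1\{t<\bar T\}\widehat{\mathbb E}_tY$, where $Y$ is any of

$$\mathbf 1_{q_k=a},\quad\mathbf 1_{q_k=a}u,\quad\mathbf 1_{q_k=a}s_j(q_j),\quad\mathbf 1_{\rm good}\,p^{kh},\quad\mathbf 1_{\rm good}|G^{kh}_{ii'}|,\quad\mathbf 1_{\rm good}\mathbf 1_{q_k=a}e^{-\theta_{kh}(a)}v_{kh}p^{kh}.$$

There are at most $Ce^{2\Lambda}$ such sequences, and each is bounded by $C$. By (7), the additive error in Lemma 3 is $o(1/\eta)$.

From now on we work on the intersection of four events.

1. All $w_{kh}$ are at least $\Delta$, and any two of them differ by at least $\Delta$. This fails with probability at most $KH\cdot H\Delta+\binom{KH}2\cdot2H\Delta=\delta/4$.
2. All entries of all $A_h(0)$ have absolute value at most $\zeta/2$. Each entry is $\mathcal N(0,\sigma_0^2\gamma^4)$, so this fails with probability at most $Ce^{2\Lambda}e^{-\zeta^2C_0^2\Lambda/8}\le\delta/4$.
3. All training prompts are good. This fails with probability at most $BTe^{-2\Lambda}\le\delta/4$.
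4. Lemma 3 holds for all the listed sequences. This fails with probability at most $Ce^{-2\Lambda}\le\delta/4$.

Let $\psi_t(k,a)=\widehat{\mathbb E}_t\mathbf 1_{q_k=a}$. For every interval $I$ of steps before $\bar T$, we have

$$\sum_{t\in I}\psi_t(k,a)\ge(1-\zeta)\frac{|I|}M-o(1/\eta). \tag{11}$$

### A.5 One-step estimates

In this section the state is regular, and all pointwise statements concern good prompts.

**Lemma 4 (Attention profile).** *Fix a head $h$, and view $\sigma^h$ as a probability measure on the context tokens.*

*(a) Each cell $\mathcal C(O_h,b)$ has mass $(1\pm C\zeta)\prod_{k\in O_h}\bar\pi_k(b_k)$.*

*(b) Conditionally on such a cell, each event $\{a^j_\ell=a\}$ with $j\notin O_h$ has probability at most $C\omega$.*

*(c) Every token satisfies*

$$\sigma^h_\ell\le\frac{1+C\zeta}L\prod_{k\in O_h}M\bar\pi_k(a^k_\ell)\prod_{j\notin O_h}\exp\big(\theta_{jh}(q_j)\mathbf 1\{a^j_\ell=q_j\}\big).$$

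*Proof.* By (R1), the score of token $\ell$ is within $C\zeta$ of $\sum_k\theta_{kh}(q_k)\mathbf 1\{a^k_\ell=q_k\}$. The terms with $k\in O_h$ are constant on a cell. By (R2), the other terms multiply the exponentiated score by a factor in $[e^{-K\Theta},e^{K\Theta}]$. By (10), this factor equals one on all but a fraction $2K\omega$ of the cell. The unnormalized weight of the cell is therefore

$$(1\pm C\zeta)\frac L{M^{|O_h|}}\prod_{k\in O_h}\exp\big(\theta_k(q_k)\mathbf 1\{b_k=q_k\}\big).$$

Summing over $b$, the softmax denominator is $(1\pm C\zeta)LM^{-|O_h|}\prod_{k\in O_h}(e^{\theta_k(q_k)}+M-1)$. This proves (a) and (c). Token weights within a cell differ by a factor of at most $C$, so (10) gives (b). ∎

We record three consequences. First,

$$\pi^{k\phi(k)}_a=(1\pm C\zeta)\bar\pi_k(a),\qquad\|\pi^{kh}\|_\infty\le C\omega\quad\text{for rejected }(k,h). \tag{12}$$

Summing over $a\ne q_k$ also gives $1-p^{k\phi(k)}=(1\pm C\zeta)(1-\bar p_k)$.

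Second, $\rho_k=v_k(1-p^{k\phi(k)})+(1-v_k)-\sum_{h\ne\phi(k)}v_{kh}p^{kh}$, and the last sum is at most $C\omega(1-v_k)$. Together with (12), this gives

$$\rho_k=(1\pm C\zeta)(1-v_k\bar p_k),\qquad|R^k_a|\le\frac{C(1-\bar p_k)}M+C\omega u\le C\omega\quad(a\ne q_k). \tag{13}$$

Lemma 4, (12) and (13) hold for good prompts of any length.

Third, fix $h$ and the query. Let $\mathbb E^*$ be the expectation over one token whose class in each component $k\in O_h$ has law $\bar\pi_k$. All other variables of the token keep their laws, and all variables remain independent. The first product in Lemma 4(c) is the density of this law with respect to the original one. Therefore, for every nonnegative function $Y$ of a token, which may depend on the query and the state,

$$\mathbb E_t\Big[\mathbf 1_{\rm good}\sum_\ell\sigma^h_\ell Y(\xi_\ell)\,\Big|\,\xi_0\Big]\le C\,\mathbb E^*Y. \tag{14}$$

Each factor in the second product has mean at most $1+C/M$. So for rejected $(k,h)$ we have the sharper bound

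$$\mathbb E_t\big[\mathbf 1_{\rm good}\,p^{kh}\mid\xi_0\big]\le(1+C\zeta)\frac{e^{\theta_{kh}(q_k)}}M\le\frac CM. \tag{15}$$

**Lemma 5 (Gradient bounds).** *Let $i=(k,a)$. For $h=\phi(k)$, the quantity $d=\sum_jG^{jh}_{ii}$ satisfies*

$$d\ge\mathbf 1_{q_k=a}\,\bar p_k(1-\bar p_k)\Big[(1-C\zeta)v_k(1-v_k\bar p_k)-C\zeta\sum_{j\ne k}s_j(q_j)-C\omega u\Big], \tag{16}$$

$$|d|\le C\,\mathbf 1_{q_k=a}\,\bar p_k(1-\bar p_k). \tag{17}$$

*For rejected $(k,h)$,*

$$0\le G^{kh}_{ii}\le(1+C\omega)\mathbf 1_{q_k=a}\,v_{kh}p^{kh}. \tag{18}$$

*Finally, for every $h$,*

$$g_{k\phi(k)}\ge\rho_k\Big(p^{k\phi(k)}-\frac CM\Big),\qquad g_{kh}\le\rho_kp^{kh},\qquad g_{kh}\le p^{kh}-v_{kh}\sum_\ell(\sigma^h_\ell)^2. \tag{19}$$

*Proof.* Under $\sigma^h$, let $\alpha_j$ and $\alpha'_j$ be the laws of $a^j_\ell$ given $a^k_\ell=q_k$ and given $a^k_\ell\ne q_k$, respectively. The sum defining $G^{jh}_{ii}$ is a covariance with an indicator, so

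$$G^{jh}_{ii}=\mathbf 1_{q_k=a}\,v_{jh}\,p^{kh}(1-p^{kh})D_j,\qquad D_j=(R^j)^\top(\alpha_j-\alpha'_j).$$

By (8) and (13), $\rho_k\le D_k\le\rho_k+C\omega$. This proves (18). Also, $|D_j|\le2\rho_j\|\alpha_j-\alpha'_j\|_\infty\le2$, which with (12) proves (17).

Now let $h=\phi(k)$. Both conditioning events are unions of cells $\mathcal C(O_h,b)$.

If $j\notin O_h$, Lemma 4(b) gives $|D_j|\le C\omega$, and $v_{jh}\le u$.

If $j\in O_h\setminus\{k\}$, Lemma 4(a) shows that both laws equal $(1\pm C\zeta)\bar\pi_j$ coordinatewise. At $q_j$ they differ by at most $C\zeta\min\{\bar p_j,1-\bar p_j\}$, where the second bound comes from summing the other coordinates. Elsewhere they differ by at most $C\zeta(1-\bar p_j)/M$. Since $\bar p_j\ge1/(3M)$, we get $\|\alpha_j-\alpha'_j\|_\infty\le C\zeta\bar p_j(1-\bar p_j)$. By (13), $|D_j|\le C\zeta s_j(q_j)$. Summing over $j$ and using (12) and (13) proves (16).

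The first two bounds in (19) follow from $g_{kh}=\rho_kp^{kh}-\sum_{a\ne q_k}|R^k_a|\pi^{kh}_a$, together with (8) and (12). The third follows from $g_{kh}\le p^{kh}-v_{kh}\|\pi^{kh}\|_2^2$ and $\|\pi^{kh}\|_2^2\ge\sum_\ell(\sigma^h_\ell)^2$. ∎

### A.6 Phase I: the race and value specialization

Define the deadlines

$$t_k=\Big\lceil\frac{(1+\Delta/4)T_\star}{w_k}\Big\rceil,\qquad T_1=\max_kt_k+\lceil T_\star\rceil.$$

Then $T_1\le CT_\star$, and hence $2T_1\le C_0T_\star\le T$.

**Lemma 6 (Slow drift of the values).** *For $t\le\min\{\bar T,T_1\}$ we have $v_k(t)\ge w_k-o(1)$, and $v_{kh}(t)\le w_{kh}+o(1)$ for every rejected pair.*

*Proof.* For a rejected pair, (15), Lemma 3 and (7) give

$$\lambda\sum_{t<\min\{\bar T,T_1\}}\widehat{\mathbb E}_tp^{kh}\le\frac{C\lambda T_1}M+o(\lambda/\eta)=o(1). \tag{20}$$

By (9) and (19), one step increases a rejected value $v_{kh}$ by at most $\lambda\widehat{\mathbb E}_tp^{kh}$. One step decreases $v_k$ by at most $C\lambda/M+\lambda\sum_{h\ne\phi(k)}\widehat{\mathbb E}_tp^{kh}$. Sum these bounds over time. ∎

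**Lemma 7 (Accepted pairs emerge).** *For all $k$, $a$ and $t\le\bar T$:*

*(a) $v_k\ge\Delta/2$ and $-\zeta\le\theta_k(a)\le\log(2MT)$;*

*(b) $\bar p_k(a)\ge3/4$ if $t\ge t_k$;*

*(c) $v_k=1$ if $t\ge t_k+C\Lambda/\lambda$.*

*In particular, $u=0$ for $T_1\le t\le\bar T$.*

*Proof.* **Upper bound on the scores.** By (17), one step changes $\theta=\theta_k(a)$ by at most $C\eta\min\{1,Me^{-\theta}\}$. It therefore increases $e^\theta$ by at most $C\eta M\le M$. Hence $e^\theta\le2MT$ and

$$1-\bar p_k(a)\ge\frac1{6T}. \tag{21}$$

**Monotonicity.** Consider a step $t<\bar T$ with $v_k\ge\Delta/2$. If $\bar p_k(a)\le7/8$, the bracket in (16) is at least $1/C$ on prompts with $q_k=a$. So

$$\theta(t+1)-\theta(t)\ge\eta\,\psi_t(k,a)\,\bar p_k(a)/C\ge0. \tag{22}$$

If $\bar p_k(a)>7/8$, the score changes by $o(1)$. Such a step therefore preserves each of the inequalities $\theta\ge-\zeta$ and $\bar p_k(a)\ge3/4$. By Lemma 6, $v_k\ge\Delta/2$ holds up to time $\min\{\bar T,t_k\}$.

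**The deadline.** Suppose that $t_k\le\bar T$ and that $\bar p_k(a)<3/4$ throughout $[0,t_k]$. Then $\theta$ is nondecreasing on this interval. Write $\psi_t=\psi_t(k,a)$.

At a step that starts with $\bar p_k(a)\le\zeta$, (16) and Lemma 6 show that $\theta$ increases by at least

$$y=(1-C\zeta)\,\eta w_k\psi_t\,\bar p_k(a).$$

Note that $y\le\eta\le\zeta$ and $e^{-\theta}\bar p_k(a)=(1-\bar p_k(a))/(M-1)$. Thus $e^{-\theta}$ decreases by at least $e^{-\theta}y(1-y)\ge(1-C\zeta)\eta w_k\psi_t/M$. Since $e^{-\theta}$ starts below $e^\zeta$ and stays positive, the sum of $\psi_t$ over these steps is at most $(1+C\zeta)M/(\eta w_k)$.

Over the remaining steps, $\theta$ increases by at most $\log(3/\zeta)$ in total. By (22), the sum of $\psi_t$ over them is at most $C\log(3/\zeta)/(\eta\zeta)=o(M/\eta)$.

On the other hand, (11) gives

$$\sum_{t<t_k}\psi_t\ge(1-\zeta)(1+\Delta/4)\frac M{\eta w_k}-o(1/\eta).$$

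For small $\zeta$ this is a contradiction. So every $\bar p_k(a)$ reaches $3/4$ by time $t_k$, and by monotonicity it is still at least $3/4$ at time $t_k$.

**The values.** Consider a step $t<\bar T$ with $\min_a\bar p_k(a)\ge3/4$. By (12) and (19), $g_{k\phi(k)}\ge\rho_k/2$, while $g_{kh}\le C\omega\rho_k$ for $h\ne\phi(k)$. By (13) and (21), $\rho_k\ge Z/4$, where $Z=1-v_k+1/(6T)$. Then (9) gives

$$v_k(t+1)\ge\min\Big\{1,\ v_k+\frac\lambda5\widehat{\mathbb E}_t\rho_k\Big\}\ge\min\Big\{1,\ v_k+\frac{\lambda Z}{20}\Big\}.$$

In particular, $v_k$ does not decrease. By induction from $t_k$, the inequalities $v_k\ge\Delta/2$ and $\min_a\bar p_k(a)\ge3/4$ both persist up to time $\bar T$. This proves (a) and (b).

Each step from $t_k$ on either ends with $v_k=1$ or multiplies $Z$ by at most $1-\lambda/20$. Since $1/(6T)\le Z\le2$, part (c) follows. The last claim follows from (7) and $v_{k\cdot}\in\mathcal V$. ∎

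**Lemma 8 (Rejected pairs are removed in time).** *Every rejected pair satisfies $\sum_{t<\bar T}v_{kh}(t)\le(1-2\Delta/3)T_\star$.*

*Proof.* The pair was rejected for one of two reasons. If $k$ already had a head, put $t'=t_k$. Otherwise $h$ already had $r$ components, and we put $t'=\max_{j\in O_h}t_j$. In both cases $t'=t_j$ for some $j$ with $w_{kh}+\Delta\le w_j\le1$. Hence $w_{kh}/w_j\le1-\Delta$, and Lemma 6 gives

$$\sum_{t<\min\{t',\bar T\}}v_{kh}(t)\le(1+\Delta/4)(1-\Delta)T_\star+o(T_\star)\le\big(1-3\Delta/4+o(1)\big)T_\star.$$

It remains to show that the steps $t\ge t'$ contribute $o(T_\star)$.

In the first case, Lemma 7(c) gives $v_{kh}=0$ after $C\Lambda/\lambda=o(T_\star)$ further steps.

In the second case, $|O_h|=r$ and $k\notin O_h$, so $r<K$ and $n=L/M^r$. For $t'\le t<\bar T$, consider the cell of tokens that match the query in all components of $O_h$. It has at most $2n$ tokens by (10). It has attention mass at least $1/C$ by Lemmas 4(a) and 7(b). The Cauchy–Schwarz inequality gives $\sum_\ell(\sigma^h_\ell)^2\ge1/(Cn)$. By (9) and (19),

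$$v_{kh}(t+1)\le\Big(1-\frac\lambda{Cn}\Big)v_{kh}(t)+\lambda\widehat{\mathbb E}_tp^{kh}.$$

With (20), this yields $v_{kh}(t)\le(1-\lambda/(Cn))^{t-t'}+o(1)$ for $t'\le t\le\min\{\bar T,T_1\}$. From time $T_1$ on, the value is zero. The remaining sum is thus at most $Cn/\lambda+o(T_1)$, which is $o(T_\star)$ by (7). ∎

### A.7 Control of non-signal attention scores

Call an entry $G^{kh}_{ii'}$ *non-signal* unless $i=i'=(j,a)$ for some $j\in O_h\cup\{k\}$ and some $a$.

**Lemma 9 (Total variation).** *Every non-signal entry satisfies $\eta\sum_{t<\bar T}\widehat{\mathbb E}_t|G^{kh}_{ii'}|=o(1)$.*

*Proof.* **Step 1: the accumulated signal.** Put

$$S_k(a)=\frac\eta M\sum_{t<\bar T}s_k(a),\qquad S=\max_{k,a}S_k(a).$$

Since $v_k\ge\Delta/2$, (16) implies

$$d\ge\mathbf 1_{q_k=a}\Big[\frac{s_k(a)}C-C\zeta\sum_{j\ne k}s_j(q_j)-C\omega u\Big].$$

For $j\ne k$, independence gives $\mathbb E_t[\mathbf 1_{q_k=a}s_j(q_j)]=M^{-2}\sum_bs_j(b)$. Also, $\frac\eta M\sum_{t<\bar T}u\le\eta T_1/M\le CM$. Sum the updates of $\theta_k(a)$, and apply Lemmas 3 and 7(a):

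$$C\Lambda\ge\theta_k(a)\big|_{t=\bar T}-\theta_k(a)\big|_{t=0}\ge\frac{S_k(a)}C-C\zeta S-C\omega M-o(1).$$

Maximize over $(k,a)$ and absorb the term $C\zeta S$. This gives

$$S\le C(\Lambda+\omega M)=o(M). \tag{23}$$

**Step 2: one prompt.** Let $I_\ell=\mathbf 1\{a^k_\ell=q_k\}$. We claim that on good prompts

$$\big|R^k_{a^k_\ell}-g_{kh}\big|\le\begin{cases}C(1-v_k\bar p_k)\,|I_\ell-\bar p_k|+C\omega u,&h=\phi(k),\\ I_\ell+C\omega,&h\ne\phi(k).\end{cases} \tag{24}$$

The second line follows from (13) and $|g_{kh}|\le2\|\pi^{kh}\|_\infty\le C\omega$. For the first line, let $h=\phi(k)$. If $I_\ell=1$, the left side equals

$$\rho_k(1-p^{kh})+\sum_{a\ne q_k}|R^k_a|\pi^{kh}_a\le2\rho_k(1-p^{kh}).$$

If $I_\ell=0$, the left side is at most $|R^k_{a^k_\ell}|+\rho_kp^{kh}+C\rho_k/M$. Both cases now follow from (12), (13), $1/M\le3\bar p_k$ and $1-\bar p_k\le1-v_k\bar p_k$.

Define

$$\chi_i=\frac1M+\mathbf 1\{i=(j,q_j)\text{ for some }j\in O_h\cup\{k\}\}.$$

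Then $\mathbb E^*[\,|\xi_{\ell,i}|\mid I_\ell\,]\le C\chi_i$. This is clear when the indicator equals one. Otherwise, $i$ is either a perturbation coordinate, which is independent of $I_\ell$, or a class with conditional probability at most $1/(M-1)$.

For $h=\phi(k)$ we have $\mathbb E^*|I_\ell-\bar p_k|=2\bar p_k(1-\bar p_k)$. For $h\ne\phi(k)$ we have $\mathbb E^*I_\ell=1/M\le\omega$ and $v_{kh}\le u$. In both cases, (14) and (24) give

$$\mathbb E_t\big[\mathbf 1_{\rm good}|G^{kh}_{ii'}|\ \big|\ \xi_0\big]\le C\,|\xi_{0,i'}|\,\chi_i\,\big(s_k(q_k)+\omega u\big). \tag{25}$$

**Step 3: summation.** For a non-signal entry,

$$\mathbb E\big[|\xi_{0,i'}|\chi_i\big]\le C/M^2. \tag{26}$$

Indeed, the term $1/M$ in $\chi_i$ contributes at most $C/M^2$. The indicator can be nonzero only if $i=(j,a)$ with $j\in O_h\cup\{k\}$. In that case it equals $\xi_{0,i}$, and $i'\ne i$. If $i'$ is another class of component $j$, then $\xi_{0,i}\xi_{0,i'}=0$. Otherwise the two coordinates are independent. This proves (26).

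The weights $m_a=\mathbb E[|\xi_{0,i'}|\chi_i\mathbf 1_{q_k=a}]$ do not depend on time, and their sum is at most $C/M^2$. By (25) and (23),

$$\eta\sum_{t<\bar T}\mathbb E_t\big[\mathbf 1_{\rm good}|G^{kh}_{ii'}|\big]\le C\sum_am_a\big(MS_k(a)+\omega\eta T_1\big)\le C\Big(\frac SM+\omega\Big)=o(1).$$

Lemma 3 transfers this bound to the realized batches, all of whose prompts are good. ∎

**Lemma 10 (Closing the induction).** *We have $\bar T=T$, and the state is regular at all times $t\le T$.*

*Proof.* It suffices to show that the state at time $\bar T$ is regular. Condition (R3) follows from Lemma 7(a). All contributions to a leakage entry are non-signal. By Lemma 9, such an entry has absolute value at most $\zeta/2+o(1)$, which proves (R1).

For (R2), let $(k,h)$ be rejected, and put $i=(k,a)$ and $\theta=\theta_{kh}(a)$. The contributions $G^{jh}_{ii}$ with $j\ne k$ are non-signal, and $G^{kh}_{ii}\ge0$ by (18). Hence $\theta(\bar T)\ge-\zeta/2-o(1)\ge-\Theta$.

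For the upper bound, convexity gives $e^{-\theta(t+1)}\ge e^{-\theta(t)}-e^{-\theta(t)}(\theta(t+1)-\theta(t))$. Before time $\bar T$ we have $e^{-\theta(t)}\le e^\Theta$. Summing, and using (18) and Lemma 9,

$$e^{-\theta(\bar T)}\ge e^{-\zeta}-o(1)-(1+C\omega)\,\eta\sum_{t<\bar T}\widehat{\mathbb E}_t\big[\mathbf 1_{\rm good}\mathbf 1_{q_k=a}\,e^{-\theta(t)}v_{kh}p^{kh}\big].$$

By (15), the summand has conditional mean at most $(1+C\zeta)v_{kh}(t)/M^2$. Lemmas 3 and 8 now give

$$e^{-\theta(\bar T)}\ge e^{-\zeta}-o(1)-(1+C\zeta)(1-2\Delta/3)\ge\Delta/2.$$

Thus $\theta(\bar T)\le\Theta$. ∎

### A.8 Phase II and the proof of Theorem 1

For $T_1\le t\le T$, Lemmas 7 and 10 give $v_k=1$, $u=0$ and $1-\bar p_k(a)\le1/4$.

Suppose that at such a time $1-\bar p_k(a)\le E$ for all $(k,a)$, where $E\le1/4$. Then $s_j\le E^2$ for all $j$. If $1-\bar p_k(a)\ge E/4$, then (16) shows that the next step increases $\theta_k(a)$ by at least

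$$\eta\,\psi_t(k,a)\,E^2/C. \tag{27}$$

If $1-\bar p_k(a)<E/4$, the next step leaves this quantity below $E/2$, because the score changes by $o(1)$. So the common bound $E$ persists, and any individual error that reaches $E/2$ stays at most $E/2$.

Reducing $1-\bar p_k(a)$ from $E$ to $E/2$ requires a score increase of at most $\log(7/3)<1$. By (27) and (11), all errors are at most $E/2$ after $CM/(\eta E^2)$ steps. Apply this successively with $E_m=2^{-m-2}$, $m\ge0$. The durations form a geometric series, so all errors are at most $E_m$ once $t\ge T_1+CM/(\eta E_m^2)$. For $t\ge2T_1$, choose the largest $m$ with $CM/(\eta E_m^2)\le t/2$, which exists because $t\ge M^2/\eta$. We obtain

$$\max_{k,a}\big(1-\bar p_k(a)\big)^2\le\frac{CM}{\eta t}\qquad(2T_1\le t\le T). \tag{28}$$

**Training convergence.** On any good prompt, Lemma 1, (8), (13) and (28) give

$$\mathcal E(\Psi(t);P)\le\gamma^2\sum_k\rho_k^2\le\frac{C\gamma^2M}{\eta t}.$$

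All training prompts are good, and $2T_1\le C_0M^2/\eta$. This proves (i).

**Compositional generalization.** The same bound holds for good test prompts of any task and any length. On every other prompt, the loss is at most $K\gamma^2$ by (8). By Lemma 2, for $L'\ge C_0M^r\Lambda$,

$$\mathcal R_{\tau,L'}(\Psi(T))\le\gamma^2\Big(\frac{CM}{\eta T}+Ke^{-2\Lambda}\Big)\le\gamma^2\Big(\frac{C\epsilon}{C_0}+\frac KT\Big)\le\gamma^2\epsilon.$$

This proves (ii). The four events of Section A.4 hold together with probability at least $1-\delta$. ∎

### A.9 Proof of Proposition 1

By (28) and (5), $1-\bar p_k(a)\le C\sqrt{\epsilon/C_0}$ at time $T$. Part (i) follows from (12) and Lemma 2. The first claim of (ii) follows from $e^{\theta_k(a)}=(M-1)\bar p_k(a)/(1-\bar p_k(a))$. The second follows from (R1) and (R2), since $\zeta\le\Theta=\log(8K^2H^3/\delta)$. Part (iii) follows from Lemma 7(c) with $\bar T=T$. ∎

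### A.10 Proof of Theorem 2

Given the query, the context tokens are independent. Each matches the query in more than $m$ components with probability at most $2^K/M^{m+1}\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, with probability at least $\exp(-2^{K+1}L/M^{m+1})$ no token does so. On this event, every head satisfies

$$\sum_kp^{kh}=\sum_\ell\sigma^h_\ell\,\big|\{k:a^k_\ell=q_k\}\big|\le m.$$

As $0\le v_{kh}\le1$, we get $\sum_k\rho_k=K-\sum_{k,h}v_{kh}p^{kh}\ge K-mH$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathcal E\ge\frac{\gamma^2}2\sum_k\rho_k^2\ge\frac{\gamma^2(K-mH)^2}{2K}.$$

Taking expectations completes the proof. ∎
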